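# Counting Sources in Unbalanced Arrays Beyond the Ledermann Bound: The Exact SNR Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust MDL (RMDL) estimator of Fishler and Poor counts the sources impinging on $p$ sensors without knowing the steering vectors or the noise level of any sensor. It searches over as many as $p-1$ sources. Parameter counting, however, guarantees a generically correct answer only up to about $p-\sqrt p$ sources, the Ledermann bound.

This paper determines what happens beyond that bound. There the number of sources is identifiable above a critical signal-to-noise ratio (SNR) and unidentifiable below it. For Gaussian steering vectors and $p-\sqrt{\alpha p}$ sources, $0<\alpha<1$, the critical SNR is proven to converge to a finite constant, given by an explicit convex program. Above this wall the RMDL estimator is consistent, although neither the noise levels nor the signal subspace can be identified. Below it, a scenario with one source fewer produces identically distributed data. For a given average noise level, the wall is highest when the array is balanced.

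## I. Introduction

### A. Motivation

When the noise levels of the sensors are unknown, a source can be mistaken for noise. Fishler and Poor [1] observed that this happens when a source reaches a single sensor. Their Lemma 1 asserts that, with fewer sources than sensors, this is the only obstruction.

Factor analysis suggests a different picture. With $p$ sensors and $q$ sources, the complex model has more parameters than the correlation matrix once $(p-q)^2<p$. This is the bound of Ledermann [2]. Below it the decomposition into signal and noise is generically unique [3], [4]. Beyond it, the decompositions generically form a continuum. But the RMDL estimator reports only an integer, and an integer may be identifiable when the decomposition is not. We therefore ask: *how strong must the sources be for their number to remain identifiable beyond the Ledermann bound?*

Earlier work does not locate this threshold. Shapiro [3] showed that every minimum rank beyond the bound occurs on a set of positive measure, and Guttman [5] gave lower bounds on the minimum rank; see [6] for a survey. Minimum trace factor analysis [7] is now known to recover a random real signal subspace when $p-q\ge(2+\epsilon)\sqrt p$ and to fail when $p-q\le(2-\epsilon)\sqrt p$ [8], [9]. That transition lies inside the region of uniqueness. Farnè [10] studies the distance to explanations with one factor fewer when the residual correlation is sparse. To our knowledge, no sharp threshold has been obtained beyond the bound.

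Several ideas are borrowed. The term *SNR wall* comes from detection under noise uncertainty [11]. Our formula is of the type found by Gardner and proved, for Gaussian matrices, with Gordon's inequality [12], [13]. The passage from outer products to Gaussian matrices follows [14], and treating the large eigenvalues of a test matrix separately follows [8]. Those methods apply to linear constraints. The additional task here is to control a nonconvex rank condition over all nonnegative noise levels, including levels far from the true ones.

### B. Problem Formulation

The array delivers $N$ independent, zero-mean, complex Gaussian snapshots with correlation matrix
$$R=L+\Sigma,\qquad L=\rho A\Gamma A^H,\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0 .$$
The steering matrix $A$ is $p\times q$, of rank $q<p$, and we put $m=p-q$. The source correlation matrix is $\rho\Gamma\succ0$, normalized by $\operatorname{Tr}\Gamma^{-1}=q$. Thus $\rho$ is the harmonic mean of its eigenvalues. We keep $\Sigma$ fixed and call $\rho$ the SNR.

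The smallest number of sources that explains $R$ is
$$q^*(R)=\min\{\operatorname{rank}(R-D):\ D\text{ diagonal},\ 0\preceq D\preceq R\}.$$
Write $D=\Sigma+Z$ with $Z=\operatorname{diag}(z)$. Then $q^*(R)<q$ if and only if some $z\in\mathbb R^p$ satisfies
$$z_i\ge-\sigma_i^2\ \text{ for all } i,\qquad L-Z\succeq0,\qquad \dim\ker(L-Z)\ge m+1. \tag{1}$$

### C. The RMDL Estimator

Let $\widehat R$ be the empirical correlation matrix. Let $\mathcal R_k$ be the set of sums of a positive semidefinite matrix of rank at most $k$ and a nonnegative diagonal matrix. The RMDL estimator minimizes, over $0\le k<p$,
$$N\inf_{R'\in\mathcal R_k,\ R'\succ0}\big\{\log\det R'+\operatorname{Tr}(R'^{-1}\widehat R)\big\}+\tfrac12\big(k(2p-k)+p\big)\log N .$$
Its limit is given by a standard argument; compare [1], [15].

**Lemma 1.** *As $N\to\infty$, the RMDL estimate converges in probability to $q^*(R)$.*

*Proof.* See Appendix A.

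The estimator is therefore consistent exactly when (1) has no solution.

### D. Organization of the Paper

Section II shows that a wall exists. Section III gives its location and properties. Section IV contains concluding remarks, and the proofs are in the appendices.

## II. Identifiability of the Number of Sources

Define the critical SNR by $\rho_c=\sup\{\rho>0:q^*(R)<q\}$, with $\sup\emptyset=0$. Let $P$ be the projector onto $\ker A^H$, and let $\mu$ be the smallest nonzero eigenvalue of $A\Gamma A^H$.

**Lemma 2.**

*(a) $q^*(R)<q$ for $\rho<\rho_c$, and $q^*(R)=q$ for $\rho>\rho_c$.*

*(b) $\rho_c<\infty$ if and only if the range of $A$ contains no coordinate vector. In that case $\rho_c\le\max_i\sigma_i^2/(\mu\min_jP_{jj})$.*

*(c) If $(m+1)^2>p$, then $\rho_c=0$ for almost every $A$.*

*Proof.* See Appendix A.

Part (b) shows that the condition of Fishler and Poor is exactly the condition for identifiability at sufficiently high SNR. Part (c) is the complex form of the classical result [3]. The bound in (b) is in the spirit of [5]. For the arrays considered next it is of order $\sqrt p$, whereas the true wall stays bounded.

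## III. The Location of the Wall

### A. Main Result

We let $p\to\infty$ under the following assumptions.

- The entries of $A$ are independent $\mathcal{CN}(0,1)$ variables, and $m^2/p\to\alpha\in(0,1)$.
- $\Gamma$ and $\Sigma$ are deterministic, with eigenvalues in a fixed compact subset of $(0,\infty)$.
- The empirical distribution of the $\sigma_i^2$ converges to $\nu$.

Let $S\sim\nu$, $\xi\sim\mathrm{Exp}(1)$ and $G\sim\mathcal N(0,1)$ be independent, and define
$$\gamma(\alpha,\nu)=\sup\big\{\mathbb E[V\xi]:\ V\ge-S,\ \ \mathbb EV=0,\ \ \mathbb E[VG]\ge\sqrt\alpha\,\|V\|_2\big\}. \tag{2}$$
The supremum is over square-integrable random variables $V$. By conditioning, it suffices to take functions of $(S,\xi,G)$.

**Theorem.** *Under these assumptions,*
$$\rho_c\ \longrightarrow\ \rho^*(\alpha,\nu)=\frac{4\,\gamma(\alpha,\nu)}{\alpha}\qquad\text{in probability.}$$
*For fixed $\rho<\rho^*$, with probability tending to one, $R$ is also the correlation matrix of a scenario with exactly $q-1$ sources whose noise levels lie between two positive constants.*

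*Proof.* See Appendix D, which uses Appendices B and C.

Below the wall no estimator can be consistent in both scenarios. A Gaussian steering matrix almost surely satisfies the condition of [1, Lemma 1], so that condition is not sufficient at every SNR.

The formula has a physical reading. The weakest signal eigenvalue tends to $\rho\alpha/4$. To hide it, one adds $V$ to the noise level of each sensor, favoring the sensors where the weakest eigenvector has a large power $\xi$. The constraint $V\ge-S$ keeps the noise levels nonnegative. The other two constraints express that the change must be invisible on the noise subspace, which imposes $m^2\approx\alpha p$ linear equations. Thus $\gamma$ is the largest eigenvalue that the noise can imitate.

### B. Properties of the Wall

Let $\delta_1$ denote the balanced profile with unit noise.

**Lemma 3.**

*(a) $\gamma$ is positive, finite and nonincreasing in $\alpha$, and*
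$$\gamma=\min_{\tau\in\mathbb R,\ s\ge0}\ \sup_{V\ge-S}\big\{\mathbb E[V(\xi-\tau+sG)]-s\sqrt\alpha\,\|V\|_2\big\}. \tag{3}$$

*(b) $\gamma(\alpha,\nu)\le(\mathbb ES)\,\gamma(\alpha,\delta_1)$.*

*(c) $\gamma(\alpha,\delta_1)=O(\sqrt{1-\alpha})$ as $\alpha\to1$, and $\gamma(\alpha,\delta_1)\sim\log(1/\alpha)$ as $\alpha\to0$.*

*Proof.* See Appendix A.

Since $\|V\|_2=\inf_{r>0}(r+\mathbb EV^2/r)/2$, the inner problem in (3) can be solved pointwise. Evaluating the wall then requires an optimization over three scalars.

The wall vanishes at the Ledermann bound and rises beyond it. By (b), actual imbalance never raises it. At a fixed SNR $\rho$ the array counts up to $p-(1+o(1))\sqrt{\alpha_\rho p}$ sources, where $\alpha_\rho$ is the point at which $\rho^*$ crosses $\rho$. For unit noise, $\alpha_\rho\sim4\log\rho/\rho$ as $\rho\to\infty$.

## IV. Summary and Concluding Remarks

The number of sources remains identifiable beyond the Ledermann bound, and the SNR required for this has been determined exactly for large Gaussian arrays. The result concerns the exact RMDL estimator, with $N\to\infty$ taken first. It does not cover the iterative approximation of [1], and it does not give the number of snapshots needed near the wall. These questions, and the wall of a uniform linear array, remain open.

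## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** The set $\mathcal R_k$ is closed, because both summands are bounded by their sum. Up to a term independent of $k$, the first part of the criterion is $N\inf_{R'\in\mathcal R_k}\mathrm{KL}(\widehat R\,\|\,R')$, with the Gaussian Kullback–Leibler divergence. This divergence tends to infinity as $R'$ becomes singular or unbounded. For $k<q^*$ the infimum is therefore bounded away from zero when $\widehat R$ is near $R$. For $k\ge q^*$ the first part lies between $0$ and $N\,\mathrm{KL}(\widehat R\,\|\,R)=O_P(1)$. The strictly increasing penalty then selects $q^*$. ∎

**Lemma 2.** (a) If $z$ solves (1) at $\rho$, then $tz$ solves it at $t\rho$ for $0<t<1$.

(b) If $e_j$ is in the range of $L$, then $Z=e_je_j^H/(e_j^HL^+e_j)$ solves (1) at every $\rho$. Otherwise all $P_{jj}$ are positive. The inequality $D\preceq R$ gives $PDP\preceq P\Sigma P$, so $D_{jj}P_{jj}\le\max_i\sigma_i^2$. Hence $\|Z\|\le\max_i\sigma_i^2/\min_jP_{jj}$. Once $\rho\mu$ exceeds this bound, $L-Z$ has $q$ positive eigenvalues.

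(c) The positive semidefinite matrices of rank $q$ form a manifold of dimension $p^2-m^2$. On it, the map that deletes the diagonal has a differential with kernel $\{Z:PZP=0\}$. Rank-one matrices span the $m\times m$ Hermitian matrices, so this kernel generically has dimension $(p-m^2)_+$. The generic rank of the map is thus $p^2-\max(p,m^2)$. The off-diagonal parts of matrices of rank below $q$ form a semialgebraic set of dimension at most $p^2-(m+1)^2$, which is smaller. Its preimage has measure zero. ∎

**Lemma 3.** Replacing $V$ by $\mathbb E[V\mid\xi,G]$ and rescaling proves (b).

Let $S=1$, let $V$ be feasible, and put $v=\mathbb EV^2$. The probability density $1+V$ has relative entropy at most $\log(1+v)$. The variational formula for entropy gives
$$\alpha v\le(\mathbb E[VG])^2\le2\log(1+v),\qquad \theta(1+\mathbb E[V\xi])\le\log(1+v)-\log(1-\theta)\quad(0<\theta<1).$$
Thus $v\le C\alpha^{-1}\log(2/\alpha)$. So $\gamma$ is finite, and $\gamma\le(1+o(1))\log(1/\alpha)$ as $\alpha\to0$. Since $\xi-1$ and $G$ are orthonormal, $(\mathbb E[V\xi])^2\le(1-\alpha)v$. For $\alpha<1/\pi$, take $e^t=1/(\pi\alpha)$ and $1+V=2e^t\,\mathbf 1\{\xi>t,\,G>0\}$. This choice is feasible and has $\mathbb E[V\xi]=t$, which completes (c).

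For general $\nu$, a small multiple $V_0$ of a symmetric truncation of $G$ satisfies both inequalities in (2) with a margin. Adding a small bounded, centered, increasing function of $\xi$ shows that $\gamma>0$. Monotonicity in $\alpha$ is clear. Now replace the last two constraints by $\mathbb EV=a$ and $\mathbb E[VG]-\sqrt\alpha\|V\|_2\ge b$. The optimal value is concave in $(a,b)$ and finite at the origin, and perturbations of $V_0$ are feasible near the origin. A supergradient at the origin supplies the multipliers in (3). ∎

## Appendix B. Random Matrix Estimates

By scaling we assume from now on that $\sigma_i^2\le1$. We write $\ell=\log p$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $p$.

For $y,z\in\mathbb R^p$ we use the normalized quantities $\bar z=p^{-1}\sum z_i$, $\langle y,z\rangle=p^{-1}\sum y_iz_i$ and $\|z\|^2=\langle z,z\rangle$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms.

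We use Gaussian concentration and its unitary analogue [16]: a 1-Lipschitz function of a Haar unitary of order $p$ deviates from its median by $t$ with probability at most $Ce^{-cpt^2}$.

**Lemma 4.** *Let $U$ be a Haar unitary of order $p$, let $\Omega\succeq0$ be deterministic, and put $\omega=\|\Omega\|+p^{-1/2}\operatorname{Tr}\Omega$. For Hermitian $M$ let*
$$W(M)=\Omega^{1/2}U^H\big(M-p^{-1}(\operatorname{Tr}M)I\big)U\Omega^{1/2}.$$

*(a) W.h.p., $\|W(Z)\|_F\le\omega\ell^2\|z\|$ for all $z\in\mathbb R^p$.*

*(b) For deterministic $M$, w.h.p., $\|W(M)\|\le\omega\ell p^{-1/4}\|M\|$.*

*Proof.* Let $B=U\Theta$ be the polar decomposition of a standard complex Gaussian matrix with rows $g_i^H$. The factor $\Theta$ is unitarily invariant and independent of $U$. Hence $\mathbb E[\Theta M\Theta]=aM$ for traceless $M$, with $a=\mathbb E\Theta_{11}\Theta_{22}$. From $\mathbb E(\operatorname{Tr}\Theta)^2\ge cp^3$ and $\mathbb E\Theta_{11}^2\le p$ we get $a\ge cp$.

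It follows that $U^HMU=a^{-1}\mathbb E[B^HMB\mid U]$ for traceless $M$. By invariance we may take $M$ diagonal in (b). By Jensen's inequality it then suffices to bound $a^{-1}\sum z_iY_i$ in expectation, where $Y_i=\Omega^{1/2}(g_ig_i^H-I)\Omega^{1/2}$.

By [17, Theorem I], a sum of independent centered matrices $T_i$ of dimensions polynomial in $p$ has expected norm at most $C\sqrt{\ell v}+C\ell\,(\mathbb E\max\|T_i\|^2)^{1/2}$. Here $v$ is the larger of $\|\sum\mathbb ET_iT_i^H\|$ and $\|\sum\mathbb ET_i^HT_i\|$. Note that $\mathbb E\max\|Y_i\|_F^2\le Cp\omega^2$.

For (a), apply this to the matrix whose columns are the vectorized $Y_i$. Then $v\le\max\{p\|\Omega\|^2,(\operatorname{Tr}\Omega)^2\}\le p\omega^2$. For (b), take $T_i=z_iY_i$. Since $\mathbb EY_i^2=(\operatorname{Tr}\Omega)\Omega$, we have $v\le Cp^{3/2}\omega^2\|M\|^2$. Markov's inequality finishes both parts. ∎

Let $\lambda_1\le\dots\le\lambda_q$ be the nonzero eigenvalues of $L$, and put $\lambda=\rho\alpha/4$. The limit of $\lambda_1$ is known for $\Gamma=I$ [18]. We also need its stability under deletion of sensors.

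**Lemma 5.** *We have $\lambda_1\to\lambda$ in probability and $\sum_j\lambda_j^{-2/3}=O_P(m)$. For each $\epsilon>0$, w.h.p., every matrix obtained from $L$ by deleting at most $p^{2/9}$ sensors has rank $q$ and smallest nonzero eigenvalue at least $\lambda-\epsilon$.*

*Proof.* Let $\Xi_{\mathcal I}$ be the Gram matrix of $A$ with the rows in $\mathcal I$ deleted. Put $\Xi=\Xi_\emptyset$ and $m'=m-|\mathcal I|$. By [19, Proposition 2.1], for $k<m'$,
$$\mathbb E\operatorname{Tr}\Xi_{\mathcal I}^{-k-1}=\mathbb E\operatorname{Tr}\Xi_{\mathcal I}^{k}\prod_{j=-k}^k(m'+j)^{-1}.$$
For $k=\lfloor p^{1/4}\rfloor$, Gaussian concentration of $\|A\|$ gives $\mathbb E\operatorname{Tr}\Xi_{\mathcal I}^k\le p((4+o(1))p)^k$. Therefore
$$\mathbb P\{\lambda_{\min}(\Xi_{\mathcal I})\le(1-\epsilon)\alpha/4\}\le Cp\,(1-\epsilon+o(1))^k .$$
This permits a union bound over $|\mathcal I|\le p^{2/9}$.

For fixed $k$, the same identity and the Marchenko–Pastur moments give $\mathbb E\operatorname{Tr}\Xi^{-k-1}\sim c_k\alpha^{-k-1}m$, where $c_k$ is the Catalan number. The eigenvalues form a determinantal process with Hermitian kernel, so $\operatorname{Var}\operatorname{Tr}f(\Xi)\le\mathbb E\operatorname{Tr}f(\Xi)^2$. Hence, in probability,
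$$\lambda_{\min}(\Xi)\le\operatorname{Tr}\Xi^{-k-1}/\operatorname{Tr}\Xi^{-k-2}\to\alpha c_k/c_{k+1}.$$
The right side tends to $\alpha/4$ as $k\to\infty$.

Let $\mu_j$ be the increasing eigenvalues of $\Xi$, and let $\Xi'$ result from deleting $j$ columns of $A$. Interlacing gives $\mu_{2j}^{-1}\le j^{-1}\operatorname{Tr}\Xi'^{-1}$, whose mean is at most $p/(j(m+j))$. Jensen's inequality and summation give $\sum\mu_j^{-2/3}=O_P(m)$. The same holds for the $\lambda_j$ because $\Gamma\succeq cI$.

Finally, after deletion of $\mathcal I$ the smallest nonzero eigenvalue of $L$ is $\rho/\|\Xi_{\mathcal I}^{-1/2}\Gamma^{-1}\Xi_{\mathcal I}^{-1/2}\|$. By interlacing, w.h.p. $\operatorname{Tr}\Xi_{\mathcal I}^{-1}\le\operatorname{Tr}\Xi^{-1}+C|\mathcal I|\le p^{3/5}$ for all $\mathcal I$. The eigenvectors of $\Xi_{\mathcal I}$ are Haar and independent of its eigenvalues. Conditionally on the latter, Lemma 4(b) with $M=\Gamma^{-1}$ shows that the median of this norm is $\|\Xi_{\mathcal I}^{-1}\|+o(1)$. The square root of the norm is $O(1)$-Lipschitz in the eigenvectors. Fixed deviations thus have probability $e^{-cp}$, and a union bound applies. ∎

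Next let $n^2/p\to\alpha$, and let $b_i\sim\mathcal{CN}(0,I_n)$ be independent. Let $\mathcal H_n$ be the space of traceless Hermitian matrices of order $n$. Define
$$x_i=b_ib_i^H-\frac{|b_i|^2}{n}I,\qquad X(z)=\frac1p\sum z_ix_i,\qquad \tilde z=\frac1p\sum z_i\frac{|b_i|^2}{n},$$
so that $p^{-1}\sum z_ib_ib_i^H=X(z)+\tilde zI$. If $X\in\mathcal H_n$ has eigenvalues $t_j$, then
$$\operatorname{Tr}(x_iX)\overset{d}{=}\sum_jt_j(\xi_j-1),\qquad \xi_j\text{ independent }\mathrm{Exp}(1). \tag{4}$$

**Lemma 6.** *There are $c,C$ such that, for every sufficiently small fixed $\eta>0$, the following hold w.h.p.*

*(a) For all $z$, $\|X(z)\|_F\le C\|z\|$ and $|\tilde z-\bar z|\le2\|z\|/\sqrt n$.*

*(b) If $z$ has at most $\eta p$ nonzero entries, then $\|X(z)\|_F\ge c\|z\|$.*

*(c) If moreover $z\ge0$, and $T\succeq0$ has rank at most $\eta n$, then $-\operatorname{Tr}(X(z)T)\le C\sqrt{\eta\log(1/\eta)}\,\|z\|\,\|T\|_F$.*

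*Proof.* We use [20, Theorem 3.3], as was done for outer products in [21]. Consider $p$ independent vectors in dimension $d\asymp p$ with uniformly subexponential marginals, whose squared norms are w.h.p. uniformly $(1+o(1))d$. The theorem states that, after division by $\sqrt d$, their restricted isometry constant of order $\eta p$ is w.h.p. at most $C\sqrt\eta\log(1/\eta)+o(1)$.

By (4) this applies to the $x_i$ and gives (b). Splitting $z$ into sparse blocks of a fixed proportion gives the first part of (a). The second part is the Cauchy–Schwarz inequality.

For (c), let $\|z\|=\|T\|_F=1$. Then
$$-\operatorname{Tr}(X(z)T)=p^{-1}\sum z_i(\operatorname{Tr}T-b_i^HTb_i)+(\tilde z-\bar z)\operatorname{Tr}T ,$$
and the last term is at most $2\sqrt\eta$. Since $\mathbb Ee^{u(1-\xi)}\le e^{u^2/2}$ for $u\ge0$, the first term exceeds $t$ with probability at most $e^{-pt^2/2}$. The pairs $(z,T)$ have an $\eta$-net of size $\exp(Cp\eta\log(1/\eta))$. By (a), the discretization error is $O(\eta)$. ∎

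## Appendix C. The Linearized Problem

For a constant $K_0$ let $\mathcal X=\{X\in\mathcal H_n:\|X\|_F\le K_0,\ \|X\|\le p^{-1/8}\}$. Let $\mathcal N\subset\mathcal X$ be a Frobenius net of fixed small mesh, with $e^{O(p)}$ points. Put
$$\phi_i(u)=\max_{v\in J_i}\,[v(o_i+u)-\kappa v^2].$$
Here the $J_i$ are closed intervals containing $0$. Either $\kappa>0$, or $\kappa=0$ and the $J_i$ are uniformly bounded. The offsets $o_i$ are independent of each other and of the $x_i$, and have bounded fourth moments. For a deterministic function $\psi$ define
$$F(x)=\min_{X\in\mathcal N}\Big[\psi(X)+p^{-1}\sum_i\phi_i(\operatorname{Tr}x_iX)\Big].$$

**Lemma 7.** *Let $h_i$ be independent standard Gaussian vectors of $\mathcal H_n$. Then $\mathbb EF(x)-\mathbb EF(h)\to0$, uniformly over the data just described.*

*Proof.* Replace the minimum by $-(\beta p)^{-1}\log\sum_X\exp(-\beta p[\cdots])$, at a cost of $O(1/\beta)$. Replacing one $x_i$ by $h_i$ then changes the mean by $(\beta p)^{-1}(\mathbb E\log Y-\mathbb E\log Y')$. Here $Y$ and $Y'$ are the averages of $e^{-\beta\phi_i(\operatorname{Tr}x_iX)}$ and $e^{-\beta\phi_i(\operatorname{Tr}h_iX)}$ under a random probability measure on $\mathcal N$ that is independent of $(x_i,h_i,o_i)$.

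Fix $k$. Every fixed linear combination of $X_1,\dots,X_k\in\mathcal X$ has operator norm tending to zero. By (4) and characteristic functions, $(\operatorname{Tr}x_iX_j)_{j\le k}$ is therefore asymptotically Gaussian, uniformly in the $X_j$, with the covariance of $(\operatorname{Tr}h_iX_j)_{j\le k}$. Hence $\mathbb EY^k-\mathbb EY'^k\to0$ uniformly.

Since $0\le\phi_i(u)\le C(1+o_i^2+u^2)$, both $Y$ and $Y'$ lie in $(0,1]$. By Jensen's inequality their logarithms are bounded in $L^2$. Truncation and polynomial approximation give $\mathbb E\log Y-\mathbb E\log Y'\to0$. Sum over $i$ and let $\beta\to\infty$. ∎

We use Gordon's inequality [13] in the following form. Let $a,b$ range over compact sets and let $\Psi$ be continuous. Let the matrix $\mathsf H$, the vectors $f,h$ and the scalar $g$ be independent standard Gaussians. Then
$$\mathbb E\min_a\max_b\big[a^T\mathsf Hb+g|a||b|+\Psi(a,b)\big]\ge\mathbb E\min_a\max_b\big[|b|f^Ta+|a|h^Tb+\Psi(a,b)\big]. \tag{5}$$

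**Lemma 8.** *Let $0<\lambda<\gamma$, and let $e\in\mathbb C^n$ be a unit vector. There are $c,M>0$ such that, with $\mathcal Z=\prod_i[-\sigma_i^2+c,M]$, w.h.p. the set $\{p^{-1}\sum z_ib_ib_i^H:z\in\mathcal Z\}$ contains the Hermitian Frobenius ball of radius $c$ about $\lambda ee^H$.*

*Proof.* Mix a nearly optimal variable in (2) with $V_0$ from Appendix A. Then approximate in $L^2$, recenter, and scale down. This gives a bounded continuous function $V(S,\xi,G)$ and a number $\delta>0$ with
$$V\ge-S+2\delta,\qquad\mathbb EV=0,\qquad\mathbb E[V\xi]=\lambda,\qquad\mathbb E[VG]-\sqrt\alpha\|V\|_2\ge4\delta .$$
We can arrange that the first inequality holds pointwise on an interval containing all the $\sigma_i^2$. Let $J_i=[-\sigma_i^2+\delta,M]$ with $M=\sup|V|+\delta$. By convex separation it suffices to show, for all $X\in\mathcal H_n$ and $\tau$ with $\tau^2+\|X\|_F^2=1$, that
$$\max_{z\in\prod J_i}\big[\tau\tilde z+\operatorname{Tr}(X(z)X)\big]\ge\lambda e^HXe+c. \tag{6}$$

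Let $\mathcal V$ be spanned by $e$ and the eigenvectors of $X$ whose eigenvalues exceed $p^{-1/8}/2$ in modulus. Its dimension is $r=O(p^{1/4})$. Let $X_1$ be the compression of $X$ to $\mathcal V$, and let $X_2$ be the traceless part of its compression to $\mathcal V^\perp$. Then $X_2$ belongs to the set $\mathcal X$ of dimension $n-r$, with $K_0=1$.

The block of $X$ between $\mathcal V$ and $\mathcal V^\perp$ has rank at most one and norm at most $p^{-1/8}$. Also $|\operatorname{Tr}X_1|\le\sqrt r$. Hence $X$ differs from $X_1-(\operatorname{Tr}X_1/n)I+X_2$ by $o(1)$ in Frobenius norm. By Lemma 6(a), the bracket in (6) is uniformly
$$p^{-1}\sum z_i(o_i+b_i^HX_2b_i)+o(1),\qquad o_i=\tau+b_i^HX_1b_i-\operatorname{Tr}X_1 .$$

Fix $(\tau,\mathcal V,X_1)$. The $o_i$ are independent of the components of the $b_i$ in $\mathcal V^\perp$. Apply Lemma 7 on $\mathcal V^\perp$ with $\kappa=0$ and $\psi(X_2)=-\delta\|X_2\|_F$, and then apply (5). This gives
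$$\mathbb EF\ge\mathbb E\min_{X_2}\max_z\Big[\langle z,o\rangle+\|X_2\|_F\big(\langle z,f\rangle-p^{-1/2}\|h\|_F\|z\|-\delta\big)\Big]-o(1).$$
Choose $z_i=V(\sigma_i^2,\xi_i,f_i)+\delta\operatorname{sgn}o_i$, where $\xi_i=|e^Hb_i|^2$. Since $p^{-1/2}\|h\|_F\to\sqrt\alpha$, the inner parenthesis is w.h.p. nonnegative.

We have $\mathbb E[o_i\mid\xi_i]=\tau+(e^HXe)(\xi_i-1)$. Moreover $\mathbb E|o_i|\ge c(|\tau|+\|X_1\|_F)$, because $\mathbb Eo_i^2=\tau^2+\|X_1\|_F^2$ and $\mathbb Eo_i^4\le C(\mathbb Eo_i^2)^2$. Therefore
$$\mathbb EF\ge\lambda e^HXe+c\delta(|\tau|+\|X_1\|_F)-o(1).$$

Consider the convex set on which the matrix with rows $b_i^H$ has norm at most $3\sqrt p$. Its probability is $1-e^{-cp}$, and on it $F$ is $O(p^{-1/2})$-Lipschitz. Also $F$ is bounded in $L^2$. Lipschitz extension and Gaussian concentration show that a fixed deviation of $F$ from its mean has probability $e^{-cp}$.

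The triples $(\tau,\mathcal V,X_1)$ have a $p^{-2}$-net of size $\exp(Cp^{3/4}\ell)$, so the bound holds for all of them at once. By Lemma 6(a), replacing $X_2$ by a point of $\mathcal N$ costs a constant times the mesh. Since $\tau^2+\|X_1\|_F^2+\|X_2\|_F^2=1+o(1)$, a small enough mesh gives (6). ∎

**Lemma 9.** *Let $\xi_i=|w_i|^2$, where the $w_i\sim\mathcal{CN}(0,1)$ are independent of each other and of the $b_i$. Fix $C_0,M,\epsilon>0$. For large $p$, with probability at least $1-\exp(-p^{0.55})$, every $z$ with*
$$z_i\ge-\sigma_i^2,\qquad\|z\|\le C_0,\qquad|\bar z|\le1/\ell,\qquad\|X(z)\|_1\le\ell^5$$
*satisfies $p^{-1}\sum z_i\min(\xi_i,M)\le\gamma+e^{-M}+\epsilon$.*

*Proof.* Let $(\tau,s)$ attain (3). Take $K_0=s+1$, $J_i=[-\sigma_i^2,\infty)$, $o_i=\min(\xi_i,M)-\tau$, $\psi=0$ and $\kappa=\epsilon/(4C_0^2)$.

We first bound $\mathbb EF(h)$. Since $|\phi_i'(u)|\le C(1+|u|)$, replacing $\mathcal N$ by $\mathcal X$ changes it by at most a constant times the mesh. We choose the mesh to make this change at most $\epsilon/4$.

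Exchange the minimum and the maximum by the minimax theorem. Apply (5) to the negative of the result, on increasing compact sets of $z$. Half of the penalty $\kappa\|z\|^2$ absorbs the term containing $g$, at a cost of $O(1/p)$. In the right side of (5) choose $X=-sh/\|h\|_F$, which w.h.p. lies in $\mathcal X$; otherwise choose $X=0$. We obtain
$$\mathbb EF(h)\le\mathbb E\max_{z_i\ge-\sigma_i^2}\Big[\langle z,o+sf\rangle-s\sqrt\alpha\|z\|-\tfrac\kappa2\|z\|^2\Big]+\tfrac\epsilon4+o(1).$$

The empirical law of $(\sigma_i^2,\xi_i,f_i)$ converges in probability to that of $(S,\xi,G)$ in the quadratic Wasserstein distance. Under an optimal coupling, $z$ is within $o(1)$ in $L^2$ of a variable $V\ge-S$. Since $V\ge-1$, we have $\mathbb E[V\min(\xi,M)]\le\mathbb E[V\xi]+e^{-M}$. By (3), the bracket is at most
$$\gamma+e^{-M}+o(1)(1+\|z\|)-\kappa\|z\|^2/2 .$$
The maximum is uniformly integrable. With Lemma 7 we get $\mathbb EF(x)\le\gamma+e^{-M}+\epsilon/4+o(1)$.

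Let $F_0\le F(x)$ be the same min–max with the extra restriction $\|z\|\le C_0$. The convex set $\{\max|b_i|^2\le p^{0.6}\}$ has probability at least $1-\exp(-cp^{0.6})$. On it, the squared Lipschitz constant of $F_0$ as a function of $(b_i,w_i)_{i\le p}$ is at most
$$4C_0^2p^{-1}(M+p^{-1/4}p^{0.6})=O(p^{-0.65}).$$
As before, concentration gives $F_0\le\gamma+e^{-M}+\epsilon/2$ with the stated probability. For the minimizing $X$ and any $z$ as in the lemma,
$$p^{-1}\sum z_i\min(\xi_i,M)\le F_0+\kappa C_0^2+|\tau\bar z|+\|X(z)\|_1\|X\| .$$
The last two terms tend to zero. ∎

## Appendix D. Proof of the Theorem

By Lemma 2(a) it suffices to show that w.h.p. (1) has a solution when $\lambda<\gamma$, and has none when $\lambda>\gamma$.

Write $L=U\Lambda U^H$ with $\Lambda=\operatorname{diag}(0,\dots,0,\lambda_1,\dots,\lambda_q)$, where $U$ is Haar and independent of $\Lambda$. By Lemma 5 we may condition on $\Lambda$ and assume that $\lambda_1\to\lambda$ and $\sum\lambda_j^{-2/3}\le Cm$.

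Realize $U$ by Gram–Schmidt orthogonalization of a standard complex Gaussian matrix $B$. For $k=o(p)$, the first $k$ columns satisfy $B_k=\sqrt p\,U_k\Theta_k$. Here $\Theta_k$ is upper triangular, and w.h.p. its singular values are $1+o(1)$.

### 1. Below the wall

Let $n=m+1$. The leading block of $\Lambda$ is $\Lambda_n=\lambda_1ee^H$, where $e$ is the last coordinate vector of $\mathbb C^n$. By triangularity, $\Theta_n^H\Lambda_n\Theta_n=(\lambda+o(1))ee^H$. Lemma 8, applied to the rows of $B_n$, shows that $\{U_n^HZU_n:z\in\mathcal Z\}$ contains a ball of fixed radius about $\Lambda_n$.

Let $z^0$ be the point of least norm in $\mathcal Z$ with $U_n^HZ^0U_n=\Lambda_n$. It is a function of $B_n$. Since $\tilde z^0=O(1/n)$, Lemma 6(a) gives $\bar z^0=o(1)$.

Let $U_\perp$ and $\Lambda_\perp$ denote the remaining eigenvectors and eigenvalues, and put
$$E(z)=\Lambda_\perp^{-1/2}U_\perp^HZU_n,\qquad\Phi(z)=\Lambda_\perp^{-1/2}U_\perp^HZU_\perp\Lambda_\perp^{-1/2}.$$
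Lemma 4(a) with $\Omega=\operatorname{diag}(I_n,\Lambda_\perp^{-1})$ gives $\|E(z)\|_F+\|\Phi(z)\|\le C\ell^2\|z\|$ for all $z$.

Given $B_n$, the basis $U_\perp$ is Haar on the orthogonal complement of $U_n$. Apply Lemma 4(b) there to the compressions of $Z^0$ and $Z^0U_nU_n^HZ^0$. Their traces are $o(p)$ and $O(n)$ respectively, so
$$\|\Phi(z^0)\|=o(1),\qquad\|E(z^0)\|^2\le C\ell p^{-1/4}.$$

Put $\theta=p^{-1/10}$. For $y\in\mathcal Z$ let $z(y)=z^0+\theta(y-z^0)\in\mathcal Z$. Uniformly in $y$ we have $\|\Phi(z(y))\|=o(1)$. The matrix $Q(y)=E^H(I-\Phi)^{-1}E$, evaluated at $z(y)$, therefore satisfies
$$\|Q(y)\|_F\le C\big(\|E(z^0)\|\,\|E(z^0)\|_F+\theta^2\|E(y-z^0)\|_F^2\big)\le C(\ell^3p^{-1/8}+\theta^2\ell^4)=o(\theta).$$
Consequently the set-valued map
$$y\mapsto\{y'\in\mathcal Z:\ U_n^H\operatorname{diag}(y')U_n=\Lambda_n-Q(y)/\theta\}$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $y$.

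For $z=z(y)$ we then have $U_n^HZU_n=\Lambda_n-Q(y)$. The lower block of $U^H(L-Z)U$ is positive definite, and its Schur complement $\Lambda_n-U_n^HZU_n-Q(y)$ vanishes. So $L-Z\succeq0$ has rank exactly $q-1$, and the new noise levels lie in $[c,M+1]$.

### 2. Above the wall

Suppose that $z$ solves (1). All the events used below hold for every such $z$ simultaneously. Put
$$d_i=1+z_i\ge0,\qquad\Omega=(I+\Lambda)^{-1},\qquad u_i=U^He_i,\qquad y_i=\Omega^{1/2}u_i,\qquad K=\sum_id_iy_iy_i^H .$$
Then $K\preceq I$, and $1$ is an eigenvalue of $K$ of multiplicity at least $m+1$. Also $\operatorname{Tr}\Omega^{2/3}\le Cm$.

Let $P$ now project onto the first $m$ coordinates. By concentration on the sphere, w.h.p. and uniformly in $i$,
$$|Pu_i|^2=(1+o(1))m/p,\qquad|y_i|^2\le u_i^H\Omega^{2/3}u_i\le Cm/p .$$
From $PKP\preceq P$ we get $\bar d\le1+o(1)$ and $d_i\le2p/m$.

**Step 1: a rough bound.** We show that
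$$\|z\|^2\le C\ell^2p^{7/16}. \tag{7}$$
Let $\mathcal S$ index the $\lceil p^{7/16}\rceil$ largest $d_i$, and let $\mathcal S'$ index the next $\lceil p^{3/4}\rceil$. Put $t=\min_{\mathcal S}d_i$ and $K_{\mathcal S}=\sum_{\mathcal S}d_iy_iy_i^H$.

The other weights are at most $2p^{1/4}$. By Lemma 4(a), their contribution to $K$ is within $C\ell^2p^{1/8}$ of a multiple of $\Omega$ in Frobenius norm. Round this multiple and the weights on $\mathcal S'$ to a grid of mesh $p^{-2}$. We obtain
$$\widetilde K=\sum_{\mathcal S'}\tilde d_iy_iy_i^H+\tilde d\,\Omega,\qquad\|K-K_{\mathcal S}-\widetilde K\|_F\le C\ell^2p^{1/8}.$$
There are at most $\exp(Cp^{3/4}\ell)$ choices of the two sets and the rounded numbers.

Let $\Pi$ project onto the top $j=\lfloor m/2\rfloor$ eigenvectors of $\widetilde K$. The matrix $K-K_{\mathcal S}$ still has the eigenvalue $1$, with multiplicity at least $m+1-|\mathcal S|\ge j$. Ky Fan's maximum principle gives
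$$\operatorname{Tr}\Pi(K-K_{\mathcal S})\ge j-C\ell^2p^{3/8}.$$
Since $\operatorname{Tr}\Pi K\le j$, it follows that
$$t\sum_{\mathcal S}|\Pi y_i|^2\le\operatorname{Tr}\Pi K_{\mathcal S}\le C\ell^2p^{3/8}. \tag{8}$$

Let $P_\epsilon$ project onto the eigenvalues of $\Omega$ below $\epsilon$. Then $\operatorname{Tr}P_\epsilon K\le C\epsilon^{1/3}m$. Splitting $K^{1/2}\Pi$ according to $P_\epsilon$ gives
$$\sqrt{j-o(m)}\le\|K^{1/2}\Pi\|_F\le(C\epsilon^{1/3}m)^{1/2}+(\epsilon^{-1}\operatorname{Tr}\Pi\Omega)^{1/2}.$$
With $\epsilon$ a small constant, $\operatorname{Tr}\Pi\Omega\ge cm$. Hence
$$\Delta:=\operatorname{Tr}\Pi\Omega-\sum_{\mathcal S'}|\Pi y_i|^2\ge cm/2 .$$

Fix one choice of the sets and rounded numbers, and condition on $(u_i)_{i\in\mathcal S'}$. This determines $\Pi$ and $\Delta$. The $u_i$ with $i\in\mathcal S$ form a Haar frame in the orthogonal complement. The sum in (8) has conditional mean $|\mathcal S|\Delta/(p-|\mathcal S'|)$, and its square root is 1-Lipschitz. If $\Delta\ge cm/2$, the sum is therefore at least $c'|\mathcal S|m/p$, except with probability $\exp(-c'p^{15/16})$.

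A union bound over the choices, together with (8), gives $t\le C\ell^2p^{7/16}$. Since $\|z\|^2\le1+4|\mathcal S|p/m^2+t\bar d$, this proves (7).

**Step 2: a constant bound.** Write $K=\bar d\,\Omega+W$, where $\|W\|_F\le C\ell^2\|z\|$ by Lemma 4(a). Let $Y$ project onto the eigenspace of $K$ for the eigenvalue $1$, and let $P'=I-P$. We have $(I-\bar d\,\Omega)Y=WY$, and $I-\bar d\,\Omega\succeq cI$ on the range of $P'$. Thus $\|P'Y\|_F\le C\|W\|_F$.

The matrix $T_0=P(I-K)P$ is $-U_m^HZU_m$ padded with zeros, and $0\preceq T_0\preceq P$. The identity $P(I-K)Y=0$ reads $T_0Y=PWP'Y$. Therefore
$$\operatorname{Tr}T_0=\operatorname{Tr}(T_0PYP)+\operatorname{Tr}\big(T_0(P-PYP)\big)\le\|W\|_F\|P'Y\|_F+\|P'Y\|_F^2 ,$$
where the last term uses $\operatorname{rank}Y\ge m$. Consequently
$$T:=-p^{-1}B_m^HZB_m\succeq0,\qquad\operatorname{Tr}T\le C\ell^4\|z\|^2. \tag{9}$$

Apply Lemma 6 to the rows of $B_m$, for which $X(z)=-T+(\operatorname{Tr}T/m)I$. Fix a small $\eta$. Let $z'$ retain the entries of $z$ that exceed $2/\eta$. Then $z'\ge0$, it has at most $\eta p$ nonzero entries, and $\|z-z'\|\le2/\eta$.

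Let $T_1$ retain the $\lfloor\eta m\rfloor$ largest eigenvalues of $T$, so that $\|T-T_1\|_F\le\operatorname{Tr}T/\sqrt{\eta m}$. Then
$$X(z')=-T_1+E_1,\qquad\|E_1\|_F\le C(1+\operatorname{Tr}T/\sqrt m).$$
Take the inner product with $X(z')$. For $\eta$ small enough, Lemma 6(b),(c) gives
$$\|X(z')\|_F^2\le\tfrac12\|X(z')\|_F\big(\|X(z')\|_F+\|E_1\|_F\big)+\|X(z')\|_F\|E_1\|_F .$$
So $c\|z'\|\le\|X(z')\|_F\le3\|E_1\|_F$. With (9),
$$\|z\|\le C+C\ell^4\|z\|^2/\sqrt m .$$
By (7), $\ell^4\|z\|/\sqrt m\to0$. Using also $\tilde z=-\operatorname{Tr}T/m$ and Lemma 6(a), we conclude that
$$\|z\|\le C_0,\qquad\operatorname{Tr}T\le C\ell^4,\qquad\bar z=O(p^{-1/4}). \tag{10}$$

**Step 3: the contradiction.** Let $\mathcal I=\{i:z_i>p^{2/5}\}$. By (10), $|\mathcal I|\le C_0^2p^{1/5}$. Call the span of the eigenvectors of $L$ with eigenvalue at most $\ell^{12}$ the low space. Its dimension is $k\le Cm\ell^8$. Let $g_i^H$ be the rows of $B_k$.

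For a unit vector $v\in\mathbb C^k$, put $\xi_i=|g_i^Hv|^2$. Let $b_i$ be the component of $g_i$ in an $(m-1)$-dimensional subspace that lies in the first $m$ coordinates and is orthogonal to $v$. These $b_i$ are independent of the $\xi_i$. The corresponding $X(z)$ is the traceless part of a compression of $-T$, so $\|X(z)\|_1\le2\operatorname{Tr}T$.

By (10), Lemma 9 applies. A union bound over a $p^{-2}$-net of size $\exp(Ck\ell)$ gives, for all unit $v$,
$$p^{-1}\sum_iz_i\min(\xi_i,M)\le\gamma+e^{-M}+\epsilon+o(1). \tag{11}$$

We next remove the truncation outside $\mathcal I$. The Gaussian operator-norm tail bound and a union bound over sets of rows give the following w.h.p.: for all unit $v$ and all $r$, the $r$ largest $\xi_i$ sum to at most $C(k+r\log(ep/r))$. Also, at most $2p/M$ of the $\xi_i$ exceed $M$. Summation by parts and the Cauchy–Schwarz inequality give
$$\frac1p\sum_{i\notin\mathcal I,\ \xi_i>M}(z_i)_+\,\xi_i\le\frac{Ckp^{2/5}}{p}+CC_0\Big(\frac1p\sum_{r\le2p/M}\log^2\frac{ep}{r}\Big)^{1/2}=o(1)+O\Big(\frac{\log M}{\sqrt M}\Big).$$

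The terms of (11) with $i\in\mathcal I$ are nonnegative. Choose $M$ large and recall that $|B_kv|^2=(1+o(1))p$. Then every $x$ in the low space satisfies
$$\sum_{i\notin\mathcal I}d_i|x_i|^2\le(1+\gamma+2\epsilon)|x|^2. \tag{12}$$

Let $\Omega'$ be the part of $\Omega$ outside the low space. Then $\|\Omega'\|\le\ell^{-12}$ and $\operatorname{Tr}\Omega'\le Cm\ell^{-4}$. Lemma 4(a) for $\Omega'$ shows that every $x$ orthogonal to the low space satisfies
$$\sum_id_i|x_i|^2\le C\ell^{-2}\,x^H(I+L)x. \tag{13}$$

Now let $x\in\ker(L-Z)$ vanish on $\mathcal I$. Then $x^H(I+L)x=\sum_{i\notin\mathcal I}d_i|x_i|^2$. Split $x$ into its low part and the remainder. The triangle inequality with (12) and (13) gives
$$\sqrt{x^H(I+L)x}\le\sqrt{1+\gamma+2\epsilon}\;|x|+o(1)\sqrt{x^H(I+L)x}.$$
Hence $x^HLx\le(\gamma+3\epsilon)|x|^2$ on a space of vectors that vanish on $\mathcal I$, of dimension at least $m+1-|\mathcal I|$.

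By Lemma 5, the matrix $L$ with the sensors in $\mathcal I$ deleted has only $m-|\mathcal I|$ eigenvalues below $\lambda-\epsilon$. For $4\epsilon<\lambda-\gamma$ this contradicts the min–max principle. Thus w.h.p. (1) has no solution, and the theorem is proved. ∎
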